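# Closed-Loop Identification Without a Noise Model: Logarithmic Residual Fitting and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the controller is unknown and the reference is not measured, consistent closed-loop identification has relied on a model of the noise, either parametric or of increasing order. In this paper, we show that no such model is needed. We estimate the plant by minimizing the average logarithm of the transformed residuals, a quantity that linear time-invariant feedback cannot reduce. For a loop that starts at rest and is excited by an unmeasured Gaussian reference, the error from $N$ samples is of order $\sqrt{\log N/N}$. The bound is uniform over controllers of any order and over all individual disturbance sequences that satisfy a non-degeneracy condition. We verify this condition for a broad class of non-stationary, non-Gaussian noises. We also prove a matching lower bound, so no estimator can remove the logarithm. If the closed loop has short memory, the method attains $N^{-1/2}$. Finally, we treat deterministic references under Gaussian noise with unstructured covariance.

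## 1 Introduction

Feedback correlates the input of a plant with the noise. Each classical remedy for the resulting bias uses some additional knowledge (Forssell and Ljung, 1999). Indirect methods use the controller. Instrumental variable methods use a measured reference (Gilson and Van den Hof, 2005). The direct prediction error method (PEM) needs only the input and output, but requires a correct noise model.

Galrinho, Rojas and Hjalmarsson (2017) observe that the noise seldom has a meaningful order, and ask how to estimate the plant without choosing one. Their semi-parametric weighted null-space fitting (WNSF) absorbs the noise in an ARX model of order $o(N^{1/4})$. It attains the covariance of PEM with an infinite-order noise model. The noise is still modeled, however, and it must be the output of a fixed rational filter.

A time-invariant predictor with decaying memory also underlies the ARX theory of Ljung and Wahlberg (1992), the finite-sample bounds of Lee and Lamperski (2020) and Lale et al. (2021), and the estimator of Mu (2026). Maruta and Sugie (2022) avoid both noise modeling and controller knowledge, but accept some bias.

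Another line of work allows essentially arbitrary noise by randomizing the input (Goldenshluger and Polyak, 1993; Granichin, 2002; Simchowitz et al., 2019). There, the random excitation is measured. The same holds for the bounds under unknown controllers by Al-Tawaha et al. (2026).

We consider the case in which none of the three pieces of knowledge is available. The controller is unknown and of any order, the reference is not measured, and the noise follows no time-invariant model. To our knowledge, no consistent estimator was known for this case. We give one, and we determine the minimax rate.

The method rests on two facts. First, feedback cannot lower the geometric mean of a spectrum; this is Bode's sensitivity integral (Sung and Hara, 1988). Second, the transform of a noise record has many zeros close to the unit circle. At these zeros, the noise and its feedback image vanish together. A wrong model lets the reference leak into the residual, which fills in the zeros and raises the geometric mean.

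Section 2 states the assumptions, and Section 3 presents the method. Section 4 contains the results, and Section 5 an analytical example. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

- $z$ is the backward shift. Filters are power series in $z$ with real coefficients, and $\|G\|_\infty=\sup_{|z|<1}|G(z)|$.
- A prime denotes transposition, and $\log^+=\max(\log,0)$.
- The integer $n\le N$ and the number $\Lambda\ge2$ are design variables. We set $n_N=\lfloor N/(4\log N)\rfloor$, $\eta=n^{-1/2}$ and $|b|_\eta=\max(|b|,\eta)$.
- The transform of a sequence $\{w_t\}_{t\geq 0}$ is denoted by the corresponding capital letter:
$$W(\zeta)=n^{-1/2}\sum_{t}w_te^{-t\zeta/n},\qquad \zeta=x+i\nu .$$
Signals are truncated to $0\le t<N$ unless stated otherwise. A filter that multiplies a transform is evaluated at $z=e^{-\zeta/n}$.
- $\mu$ is the uniform probability measure on the strip $1\le x\le\Lambda$, $0\le\nu<2\pi n$. In the $z$-plane, this strip is a thin annulus inside the unit circle.
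- The *cell* $\mathcal C_k$, $0\le k<n$, is the part of the strip with $2\pi k\le\nu<2\pi(k+1)$.
- $c$ and $C$ are positive constants whose values may change. Unless stated otherwise, they depend only on $\Lambda$, the plant orders and the bound $\kappa\ge1$ in the assumptions.

### 2.2 Assumptions

**Assumption 1 (Plant).** The scalar signals satisfy $F_oy=L_ou+v$, where $F_o$ and $L_o$ are the values at $\theta_o$ of
$$F_\theta=1+f_1z+\dots+f_{m_f}z^{m_f},\qquad L_\theta=l_1z+\dots+l_{m_l}z^{m_l}.$$
The vector $\theta\in\mathbb R^d$ collects the coefficients, with $d=m_f+m_l$ and $m_l\ge1$. The true value lies in a known compact set $\Theta\subset\{\|\theta\|\le\kappa\}$. For all $\theta$, the coefficient vector of $F_\theta L_o-L_\theta F_o$ has norm at least $\|\theta-\theta_o\|/\kappa$.

The last condition quantifies coprimeness. The plant may be unstable. A Box–Jenkins system corresponds to $v=F_oH_oe$.

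**Assumption 2 (Controller).** The input is $u=-Ky+r$, with $K=K_1/K_2$. Here, $\|K_1\|_\infty,\|K_2\|_\infty\le\kappa$, and $K_2$ is a polynomial of degree at most $\kappa$ with $K_2(0)=1$. The closed-loop filters $P=(F_o+KL_o)^{-1}$ and $Q=KP$ satisfy $\|P\|_\infty,\|Q\|_\infty\le\kappa$.

The factor $K_2$ allows for integrators and unstable poles. Neither the order of $K_1$ nor the decay of its impulse response is restricted.

**Assumption 3 (Reference).** The vector $(r_0,\dots,r_{N-1})$ is zero-mean Gaussian, with unknown covariance $\kappa^{-1}I\le\Sigma\le\kappa I$. The anti-diagonal sums $\gamma_m=\sum_{s+t=m}\Sigma_{st}$ satisfy $\sum_m\gamma_m^2e^{-m/n}\le\kappa n$.

The condition on $\gamma_m$ holds, for a suitable $\kappa$, in two standard cases:

- The covariances satisfy $|\Sigma_{st}|\le g_{|s-t|}$ for a fixed summable $g$. Then $\gamma_m$ is bounded.
- The reference is unit white noise passed from rest through a filter $F_r$ with $\|F_r^{\pm1}\|_\infty\le C$, and $n\le n_N$. Then $\gamma_m$ is the $m$th coefficient of $F_r^2/(1-z^2)$ for $m<N$, and $|\gamma_m|\le CN$ for $m\ge N$.

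The second case uses the following consequence of Parseval's identity:
$$\sum_t(Gw)_t^2e^{-t/n}\le\|G\|_\infty^2\sum_tw_t^2e^{-t/n}.\tag{1}$$

We treat the disturbance as a fixed sequence. A random disturbance independent of $r$ is covered by conditioning.

**Definition 1 (Regular disturbance).** The sequence $(v_0,\dots,v_{N-1})$ is *regular* if

- **R1.** $\sum_tv_t^2e^{-t/n}\le\kappa n$;
- **R2.** $n\sum_k\big(\int_{\mathcal C_k}|V|_\eta^{-1}d\mu\big)^2\le\kappa$ and $n\int\log^+(\eta/|V|)\,d\mu\le\kappa$;
- **R3.** at least $n/\kappa$ cells contain a zero of $V$.

Conditions R1 and R2 take the place of upper and lower bounds on the noise spectrum. Theorem 2 shows that a small random component in $v$ is enough to produce R2 and R3.

### 2.3 Prediction Error Method

Let $\varphi_t=[-y_{t-1}\ \cdots\ -y_{t-m_f}\ \ u_{t-1}\ \cdots\ u_{t-m_l}]'$. The data are $(y_t,u_t,\varphi_t)$ for $0\le t<N$. Let $\mathcal E_\theta=Y-\theta'\Phi$ be the transform of the residuals $\varepsilon_t(\theta)=y_t-\theta'\varphi_t$.

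PEM passes the residuals through a monic filter $D$ and minimizes their energy. If $D$ is unrestricted, Szegő's theorem gives, on each line $x=\text{const}$,
$$\inf_{D(0)=1}\operatorname{avg}_\nu|D\,\mathcal E_\theta|^2=\exp\operatorname{avg}_\nu\log|\mathcal E_\theta|^2 .$$
Thus, an unrestricted noise model can be eliminated from the cost function, even though it cannot be estimated. Davis and Jones (1968) used the mean log-periodogram to estimate an innovation variance. We use it as an identification criterion.

## 3 Logarithmic Residual Fitting Algorithm

We round off the singularity of the logarithm by setting
$$\ell(b)=\begin{cases}\log|b|,&|b|\ge\eta,\\ \log\eta+\tfrac12(|b|^2/\eta^2-1),&|b|<\eta,\end{cases}\qquad J(\theta)=\int\ell(\mathcal E_\theta)\,d\mu .$$
Then $\log|b|\le\ell(b)\le\log|b|_\eta\le\ell(b)+\frac12$ and $\nabla\ell(b)=b/|b|_\eta^2$. The estimate $\hat\theta_N$ is any measurable choice in $\Theta$ with
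$$J(\hat\theta_N)\le\min_\Theta J+1/n .\tag{2}$$

**Algorithm 1.**

1. Compute the transforms $Y$ and $\Phi$.
2. Minimize $J$ over a grid in $\Theta$ that is fine enough for (2).
3. Optionally, refine by weighted least squares: minimize $\int|\mathcal E_\theta|^2|\mathcal E_{\hat\theta}|_\eta^{-2}d\mu$ over $\Theta$, where $\hat\theta$ is the current estimate.

The function $J$ has Lipschitz constant at most $\sqrt n\int\|\Phi\|d\mu$. For signals of bounded power, Step 2 therefore needs $O(n^{3d/2})$ evaluations. Step 3 cannot increase $J$, because $\ell$ is concave in $|b|^2$.

To see why the method works, suppose that the loop starts at rest. Then $y=P(L_or+v)$ and $u=PF_or-Qv$, so that
$$\varepsilon(\theta)=A_\theta v+B_\theta r,\qquad A_\theta=F_\theta P+L_\theta Q,\qquad B_\theta=P(F_\theta L_o-L_\theta F_o).$$
Both $A_\theta-1$ and $B_\theta$ are linear in $\delta=\theta-\theta_o$, with coefficients bounded by $C$ in the unit disc. Since $A_\theta(0)=1$, Jensen's formula gives
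$$\int\log|A_\theta|\,d\mu\ge0.\tag{3}$$
The factor $A_\theta$, which causes the bias of least squares, can therefore never favor a wrong model.

It remains to account for end effects. Let $\bar\varphi_t$, $t\ge0$, be the regressors of the loop started at rest and driven by $v$ and $r$ truncated to $0\le t<N$. Define the *leakage*
$$\tau=\sum_{t\ge0}e^{-t/n}\,\|\varphi_t\mathbf 1_{t<N}-\bar\varphi_t\| .$$
For any initial conditions, we have on the strip
$$\mathcal E_{\theta_o}=V,\qquad|\mathcal E_\theta-A_\theta V-B_\theta R|\le\tau\eta\|\delta\|.\tag{4}$$

## 4 Theoretical Analysis

### 4.1 Error bound for individual disturbance sequences

**Theorem 1.** *Let Assumptions 1–3 hold, and let $v$ be regular.*

*(i) For every $\tau_0$, with constants that also depend on $\tau_0$,*
$$\mathbb P\big(\|\hat\theta_N-\theta_o\|>s/\sqrt n,\ \tau\le\tau_0\big)\le Ce^{-cs^2}\qquad\text{for all }s>0 .$$

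*(ii) If the loop starts at rest and $n=n_N$, then*
$$\mathbb P\Big(\|\hat\theta_N-\theta_o\|>s\sqrt{\log N/N}\Big)\le Ce^{-cs^2}\qquad\text{for all }s>0 .$$

**Proof.** See Appendix B. ∎

The controller and the disturbance may vary with $N$. They may also be chosen jointly by an adversary.

### 4.2 Regularity of random disturbances

**Theorem 2.** *Let $v$ be a random vector with $\mathbb Ev_t^2\le\kappa_0$ for all $t$. Suppose that its orthogonal projection on every subspace of dimension at most four has a density bounded by $\kappa_0$. Then, for every $\alpha>0$ and every $\Lambda\ge\Lambda_0(\alpha,\kappa_0)$, there are $\kappa$ and $n_0$, depending only on $(\alpha,\kappa_0,\Lambda)$, such that $v$ is regular with probability at least $1-\alpha$ whenever $N\ge n\ge n_0$.*

**Proof.** See Appendix C. ∎

Rudelson and Vershynin (2015) show that, if $e$ has independent components with densities bounded by $\kappa_1$, its $k$-dimensional projections have densities bounded by $(C\kappa_1)^k$. Theorem 2 therefore covers every disturbance with bounded second moments of the form
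$$v=w+He,\qquad HH'\ge cI,$$
where $H$ is any such matrix and $w$ is independent of $e$. The noise filter may vary arbitrarily with time. The term $w$ may contain steps, sinusoids, long-memory processes or any bounded deterministic signal.

**Corollary 1.** *Let Assumptions 1–3 hold with $n=N$, and let $v$ be as in Theorem 2 and independent of $r$. Suppose that the loop has run since $t=-\infty$, with $\mathbb Ev_t^2,\mathbb Er_t^2\le\kappa$ for all $t$. Suppose also that the impulse responses of $P$ and $Q$ satisfy $\sum_k(1+k)(|p_k|+|q_k|)\le\kappa$. Then, for every $\alpha>0$ and sufficiently large $\Lambda$, there is $C_\alpha$ such that $\|\hat\theta_N-\theta_o\|\le C_\alpha/\sqrt N$ with probability at least $1-\alpha$.*

**Proof.** The lag-$k$ coefficient of the filter from $(v,r)$ to $\varphi$ contributes to at most $k$ terms of $\tau$ at each end of the record. Hence $\mathbb E\tau\le C$. Apply Markov's inequality, Theorem 2 and Theorem 1(i). ∎

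### 4.3 The minimax rate

The window $n=n_N$ discounts most of the record. The next result shows that this costs no more than a constant factor.

**Theorem 3.** *Let $F_o$ have no zeros in $|z|\le1$. Obtain $\theta_1$ from $\theta_o$ by adding $\delta_N=c_0\sqrt{\log N/N}$ to $l_1$, where $c_0$ is a sufficiently small absolute constant. Let $\mathcal V\subset\mathbb R^N$ be any set of standard Gaussian measure at least $0.9$. For all large $N$ and every estimator $\tilde\theta$, there exist*

- *a plant $\theta\in\{\theta_o,\theta_1\}$ and a disturbance $v\in\mathcal V$,*
- *a controller with $\|K\|_\infty\le N^{-1/5}$, and*
- *a reference $r=F_re$, with $e$ unit Gaussian white noise and $\|F_r-1\|_\infty\le N^{-1/5}$,*

*such that the loop started at rest gives $\mathbb P(\|\tilde\theta-\theta\|\ge\delta_N/2)\ge1/3$.*

**Proof.** See Appendix D. ∎

The obstruction is thus present for typical white-noise records and for feedback of vanishing gain. It does not depend on the particular form of Definition 1.

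**Corollary 2.** *Let $\Theta$ have a stable, coprime plant in its interior, and let $n=n_N$. Let $\mathcal M_N$ consist of the loops at rest that satisfy Assumptions 1–3 with a regular disturbance. If $\Lambda$ and then $\kappa$ are fixed large enough, then for all large $N$*
$$c\,\frac{\log N}N\le\inf_{\tilde\theta}\sup_{\mathcal M_N}\mathbb E\|\tilde\theta-\theta_o\|^2\le C\,\frac{\log N}N .$$

**Proof.** For the upper bound, integrate Theorem 1(ii). For the lower bound, Theorem 2 allows us to take $\mathcal V$ in Theorem 3 to be the set of regular sequences. The loops in Theorem 3 then belong to $\mathcal M_N$. ∎

### 4.4 Deterministic references

The same estimator works when the roles of the two external signals are exchanged.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with the loop at rest and $n=n_N$. Let $v$ be zero-mean Gaussian with any covariance between $\kappa^{-1}I$ and $\kappa I$. Let $r$ be any deterministic sequence with $\sum_tr_t^2e^{-t/n}\le\kappa n$ and $\mu\{|R|\ge1/\kappa\}\ge1/\kappa$. Then, with probability at least $1-C/\log^2N$,*
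$$\|\hat\theta_N-\theta_o\|\le C(\log N)^{3/2}/\sqrt N .$$

**Proof.** See Appendix E. ∎

## 5 Example

We give a loop on which ARX-based methods are biased, and use it to show that the condition on the initial state cannot be dropped. Consider $y_t=\theta_ou_{t-1}+v_t$ with $\theta_o=0$ and
$$v_t=e_t+\tfrac12e_{t-k},\qquad u_t=r_t+\tfrac12y_{t-k+1},$$
where $e$ and $r$ are independent unit Gaussian white noises and $k\ge3$. In steady state, the only non-zero covariances at lags up to $k-2$ are
$$\mathbb Ey_t^2=\tfrac54,\qquad\mathbb Eu_t^2=\tfrac{21}{16},\qquad\mathbb Ey_tu_{t-1}=\tfrac14 .$$
These are the covariances of an open-loop experiment with white input, white noise and $\theta=4/21$.

An ARX model of order at most $k-2$ fitted to these covariances returns the wrong plant. For $k\approx\sqrt N$, this includes every order allowed in the analysis of semi-parametric WNSF. Starting at rest does not help the ARX fit, since steady state is reached after $2k$ samples. In contrast, Theorems 1, 2 and 4 apply uniformly in $k$.

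If the loop is in steady state and $k\ge N+2$, the two plants generate records with the same distribution. No estimator is then uniformly consistent. Some restriction on the initial state or on the closed-loop memory is therefore necessary.

## 6 Conclusion

Direct closed-loop identification does not require a noise model. Causality and time invariance of the feedback can take its place. For controllers of unrestricted order and individual disturbance sequences, the minimax mean-squared error is of order $\log N/N$.

The results have the following limitations.

- They concern scalar plants of known order, and one of the two external signals must be Gaussian.
- They establish rates, with constants that are not optimized. When the assumptions of WNSF hold, that method is cheaper and has a known asymptotic covariance.
- The controller in the lower bound depends on the disturbance sequence. We have not determined whether a logarithm is needed when the noise is Gaussian and independent of the controller.

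## Appendix A. Auxiliary Results

We may assume that $n$ exceeds any given constant, since Theorems 1 and 4 are otherwise trivial.

Call a cell an *edge cell* if it lies within distance one of a line $\nu\in\pi n\mathbb Z$. There are at most four of these, and the others are called *interior*. Put $\mathbf e_\zeta=n^{-1/2}(e^{-t\zeta/n})_{0\le t<N}$.

### Sampling inequality

The first lemma is a form of the large sieve inequality.

**Lemma 1.** *Every real sequence $w$ satisfies*
$$\sum_k\sup_{\mathcal C_k}\big(|W|^2+|dW/d\zeta|^2\big)\le C\sum_tw_t^2e^{-t/n}.$$

**Proof.** By analyticity, both terms at a point are at most $C$ times the integral of $|W|^2$ over the disc of radius $1/2$ around it. The enlarged cells have bounded overlap and lie in $1/2\le x\le\Lambda+1/2$. For such $x$, Parseval's identity gives $\int_0^{2\pi n}|W|^2d\nu\le2\pi\sum_tw_t^2e^{-t/n}$. ∎

### Non-degeneracy of the transform

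**Lemma 2.** *On the strip, $1/3\le x\|\mathbf e_\zeta\|^2\le2$. For $\zeta$ in an interior cell, the Gram determinant of $\operatorname{Re}\mathbf e_\zeta$ and $\operatorname{Im}\mathbf e_\zeta$ is at least $c$. For $\zeta_1,\zeta_2$ in the same interior cell, the Gram determinant of the four corresponding vectors is at least $c|\zeta_1-\zeta_2|^4$.*

**Proof.** The first claim follows by summing a geometric series.

Let $z_i$ run over the relevant points $e^{-\zeta/n}$ and their conjugates. Up to a numerical factor, we need the Gram determinant of the vectors $n^{-1/2}(z_i^t)_{t<N}$. For $N=\infty$, Cauchy's determinant formula gives
$$\prod_i\frac1{n(1-|z_i|^2)}\prod_{i<j}\frac{|z_i-z_j|^2}{|z_i-z_j|^2+(1-|z_i|^2)(1-|z_j|^2)} .$$
Here, $1-|z_i|^2\le2\Lambda/n$. Points on opposite sides of the real axis are at distance at least $c/n$. Points on the same side are at distance at least $c|\zeta_1-\zeta_2|/n$. This proves the claims for $N=\infty$.

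Now let $w_t=\sum_ia_iz_i^t$ and $m=\lfloor n/4\rfloor$. For $0\le s<m$, the sequence $j\mapsto w_{s+jm}$ obeys a recursion of order at most four, whose characteristic roots have modulus at most $e^{-1/8}$. Its energy is therefore at most $C$ times that of its first four terms. Summing over $s$ gives $\sum_{t\ge0}|w_t|^2\le C\sum_{t<n}|w_t|^2$. Hence the Gram matrix for $N\ge n$ dominates $c$ times the one for $N=\infty$. ∎

### Decoupling of the cells

We use the Gaussian form of the Brascamp–Lieb inequality (Brascamp and Lieb, 1976; see Chen et al., 2015). If $g$ is standard Gaussian and $\Pi_k$ are orthogonal projections with $\sum_k\Pi_k\le pI$, then all non-negative $f_k$ satisfy
$$\mathbb E\prod_kf_k(\Pi_kg)\le\prod_k\big(\mathbb Ef_k(\Pi_kg)^p\big)^{1/p}.$$

**Lemma 3.** *Let $w\in\mathbb R^N$ be zero-mean Gaussian with covariance $\kappa^{-1}I\le\Sigma_w\le\kappa I$.*

*(a) There is $1\le p\le C$ such that, for all $\zeta_k\in\mathcal C_k$ and $f_k\ge0$,*
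$$\mathbb E\prod_kf_k(W(\zeta_k))\le\prod_k\big(\mathbb Ef_k(W(\zeta_k))^p\big)^{1/p}.$$

*(b) Let $X_\zeta$ be a real measurable function of $(\zeta,W(\zeta))$ with $\mathbb E[X_\zeta^2e^{c|X_\zeta|}]\le Ch(\zeta)^2$, where $0<h\le1$. Put $H_k=\int_{\mathcal C_k}h\,d\mu$. Then*
$$\log\mathbb E\exp\Big(\lambda\int(X_\zeta-\mathbb EX_\zeta)\,d\mu\Big)\le C\lambda^2\sum_kH_k^2\qquad\text{for }|\lambda|\le cn .$$

**Proof.** (a) Write $w=\Sigma_w^{1/2}g$. Let $\Pi_k$ project on the span of the real and imaginary parts of $\Sigma_w^{1/2}\mathbf e_{\zeta_k}$. For interior cells, Lemma 2 gives $\|\Pi_ka\|^2\le C|\mathbf e_{\zeta_k}'\Sigma_w^{1/2}a|^2$. By Lemma 1, these terms sum to at most $C\|a\|^2$. The edge cells add at most $4\|a\|^2$.

(b) Taylor's formula gives $\mathbb Ee^{\beta(X_\zeta-\mathbb EX_\zeta)}\le e^{C\beta^2h(\zeta)^2}$ for $|\beta|\le c$. Independently of $w$, draw $\zeta_k\in\mathcal C_k$ with density $\varrho=\frac12(n+h/H_k)$ relative to $\mu$. The integral in the statement is the average, over these draws, of
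$$\sum_k(X_{\zeta_k}-\mathbb EX_{\zeta_k})/\varrho(\zeta_k).$$
Apply Jensen's inequality to this average, and then (a) for fixed points. The claim follows from $1/\varrho\le2/n$ and $h/\varrho\le2H_k$. ∎

### Logarithms of Gaussian variables

Call a continuously differentiable function $\psi:\mathbb C\to\mathbb R$ *admissible* if
$$\big|\psi(b)-\log|b|_\eta\big|\le C,\qquad|\nabla\psi(b)|\le\frac C{|b|_\eta},\qquad|\nabla\psi(b+\xi)-\nabla\psi(b)|\le\frac{C|\xi|}{|b|_\eta^2},$$
where the last bound is required for $|\xi|\le|b|_\eta/2$. The function $\ell$ is admissible.

**Lemma 4.** *Let $\psi$ be admissible and $b\in\mathbb C$. Let $\xi$ be a zero-mean Gaussian variable in $\mathbb C\simeq\mathbb R^2$ with $\mathbb E|\xi|^2=s^2>0$, and let $\xi^\circ$ be circular Gaussian with the same variance. Put*
$$M=\max(|b|_\eta,s),\qquad h=\min(1,s/|b|_\eta),\qquad\chi=|\mathbb E\xi^2|/s^2.$$

*(a) There is a number $m$, depending only on $(\psi,b,s)$, such that $X=\psi(b+\xi)-m$ satisfies $\mathbb E[X^2e^{|X|/8}]\le Ch^2$.*

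*(b) $|\mathbb E\psi(b+\xi)-\mathbb E\psi(b+\xi^\circ)|\le C\chi h$.*

*(c) $\mathbb E\log|b+\xi^\circ|\ge\log|b|+c\mathbf 1_{|b|\le s}$ and $\mathbb E|b+\xi^\circ|_\eta^{-1}\le C/M$.*

**Proof.** (a) We first show that $\mathbb P(|b+\xi|_\eta\le tM)\le Ct$ for $t\le1/2$. If $M=\eta$, the event is empty. If $M=s$, project on the principal axis of $\xi$. If $M=|b|$, project on the direction of $b$, and use that a centered normal density is at most $C/|b|$ at distance $|b|/2$ or more from the origin. Since also $|b+\xi|_\eta/M\le1+|\xi|/s$, we obtain
$$\mathbb E\exp\big(\tfrac12|\psi(b+\xi)-\log M|\big)\le C.\tag{5}$$

If $h=1$, take $m=\log M$. Otherwise, take $m=\psi(b)$, which is within $C$ of $\log M$. On the event $|\xi|\le|b|_\eta/2$, we have $|X|\le C|\xi|/|b|_\eta\le C$. The complement has probability at most $Ch^4$, so it contributes at most $Ch^2$ by (5) and the Cauchy–Schwarz inequality.

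(b) For $\chi\ge1/2$, apply (a) to both variables, with the same $m$. For $\chi<1/2$, the principal variances of $\xi$ are $s^2(1\pm\chi)/2$. The chi-square divergence of its law from that of $\xi^\circ$ is thus $\chi^2/(1-\chi^2)$. Apply the Cauchy–Schwarz inequality and (a).

(c) Averaging over the phase gives $\mathbb E\log|b+\xi^\circ|=\mathbb E\log\max(|b|,|\xi^\circ|)$. The first claim follows because $\mathbb P(|\xi^\circ|\ge2s)=e^{-4}$. For the second, we may assume $M>\eta$. The density of $b+\xi^\circ$ is then at most $C/M^2$ on the disc of radius $M/2$ around the origin. ∎

### Excitation

**Lemma 5.** *Let $0<\beta\le1$. For every $\theta$, we have $|B_\theta|\ge c\beta^{\kappa+d}\|\delta\|$ on all but at most $C(\beta n+1)$ cells.*

**Proof.** Assumption 2 gives $|P|\ge c|K_2|$ in the unit disc. Hence $|B_\theta|\ge c|G|$, where $G=K_2(F_\theta L_o-L_\theta F_o)$ is a polynomial of degree at most $\kappa+d$.

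Write $G=g_0\prod_j(z-z_j)$. Its Mahler measure $|g_0|\prod_j\max(1,|z_j|)$ is the product of the measures of its two factors. The first is at least $|K_2(0)|=1$. The second is at least $2^{-d}\|\delta\|/\kappa$, by Assumption 1.

If $|z|\le1$ and $|z-z_j|\ge\beta$, then $|z-z_j|\ge\frac\beta2\max(1,|z_j|)$. Finally, each disc $|z-z_j|<\beta$ meets at most $C(\beta n+1)$ cells. ∎

## Appendix B. Proof of Theorem 1

The Gaussian quadratic form $\sum_tr_t^2e^{-t/n}$ has eigenvalues at most $\kappa$ and trace at most $2\kappa n$. By Chernoff's bound,
$$\sum_tr_t^2e^{-t/n}\le8\kappa n\tag{6}$$
with probability at least $1-e^{-n}$. Only $s\le2\kappa\sqrt n$ matters in (i), so the exceptional event can be absorbed in the bound.

If the loop starts at rest, only the terms $t\ge N$ contribute to $\tau$. For $n=n_N$, the Cauchy–Schwarz inequality, (1), R1 and (6) give
$$\tau\le(2ne^{-N/n})^{1/2}(Cn)^{1/2}\le C/n.\tag{7}$$
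Thus (ii) follows from (i), which we now prove.

### Reduction to cubes

Cover $\Theta-\theta_o$ by lattice cubes of side $\eta$. Fix a cube $\mathcal D$ at distance $\sigma\ge C_1\eta$ from the origin, where $C_1\ge\sqrt d$ will be chosen large. Then $\sigma\le2\kappa$, and $\sigma\le\|\delta\|\le2\sigma$ on $\mathcal D$. We drop the subscript of $A_\theta$ and $B_\theta$.

When $\tau\le\tau_0$, the error in (4) is at most $C\sigma\eta\le C\eta$. A perturbation of this size changes $|b|_\eta$ by at most a constant factor. It therefore changes $\ell(b)$ by at most $C\sigma\eta/|b|_\eta$. Hence, on $\mathcal D$,
$$J(\theta)\ge f(\delta):=\int\psi(AV+BR)\,d\mu,\qquad\psi(b)=\ell(b)-\frac{C\sigma\eta}{(|b|^2+\eta^2)^{1/2}} .\tag{8}$$
The function $\psi$ is admissible, with constants independent of $\mathcal D$. Moreover, R2 gives
$$J(\theta_o)\le\int\log|V|\,d\mu+\kappa/n.\tag{9}$$

Choose a constant $\sigma_0>0$ such that $|A|\ge1/2$ whenever $\sigma\le\sigma_0$. Call $\mathcal D$ *near* in that case, and *far* otherwise. Put $\bar h=\min(1,\sigma/|V|_\eta)$ for near cubes and $\bar h=1$ for far cubes. By R2 in the first case, and because $\sigma>\sigma_0$ in the second,
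$$\sum_k\Big(\int_{\mathcal C_k}\bar h\,d\mu\Big)^2\le C\sigma^2/n.\tag{10}$$

We will apply Lemma 4 with $b=AV$ and $\xi=BR$, outside the null set where $B=0$. By Lemma 2, $c|B|\le s\le C\sigma$. Consequently, $h\le C\bar h$.

### The mean

Parts (b) and (c) of Lemma 4, together with (3), give
$$\mathbb Ef(\delta)\ge\int\log|V|\,d\mu+c\,\mu\{|AV|\le s\}-C\int\chi\bar h\,d\mu-C\sigma\int\frac\eta M\,d\mu.\tag{11}$$
We bound the last three terms in turn.

First, R1 and Lemma 1 show that $|dV/d\zeta|\le C$ on all but $n/(4\kappa)$ cells. Lemma 5, with $\beta$ a small constant, gives $s\ge c\sigma$ on all but $n/(4\kappa)$ cells. By R3, at least $n/(2\kappa)$ cells have both properties and contain a zero of $V$. Since $|A|\le C$, we have $|AV|\le s$ at all points of such a cell within distance $c\sigma$ of the zero. These points have measure at least $c\sigma^2/n$. Therefore
$$\mu\{|AV|\le s\}\ge c\sigma^2 .$$

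Second, $\chi\le C|\mathbb ER^2|$ and $\mathbb ER^2=n^{-1}\sum_m\gamma_me^{-m\zeta/n}$. Lemma 1 and Assumption 3 give $\sum_k\sup_{\mathcal C_k}\chi^2\le C$. With (10) and the Cauchy–Schwarz inequality, we get $\int\chi\bar h\,d\mu\le C\sigma\eta$.

Third, for a near cube we have $M\ge|V|_\eta/2$, and R2 gives $\int\eta/M\,d\mu\le C\eta$. For a far cube, Lemma 5 gives
$$\int\frac\eta M\,d\mu\le C\big(\eta\beta^{-\kappa-d}+\beta+1/n\big)\qquad\text{for every }\beta\in(0,1].$$
This integral therefore tends to zero as $n\to\infty$, uniformly over the far cubes.

For $C_1$ and $n$ large enough, (9) and (11) now yield a constant $c_1>0$ such that
$$\mathbb Ef(\delta)\ge J(\theta_o)+1/n+c_1\sigma^2\qquad\text{on }\mathcal D.\tag{12}$$

### The fluctuations

Let $Z=f-\mathbb Ef$. Lemma 4(a), Lemma 3(b) and (10) give
$$\log\mathbb Ee^{\lambda Z(\delta)}\le C\lambda^2\sigma^2/n\qquad\text{for }|\lambda|\le cn.\tag{13}$$

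*Far cubes.* On the event (6), both $f$ and $\mathbb Ef$ have Lipschitz constant at most $C\sqrt n$. This follows from $|\nabla\psi|\le C\sqrt n$ and the bounds on $\int|V|d\mu$, $\int|R|d\mu$ and $\int\mathbb E|R|d\mu$. Apply (13) on a net of mesh $1/n$. Except with probability $Cn^de^{-cn}$, we then have $\sup_{\mathcal D}|Z|<c_1\sigma^2$ for all far cubes.

*Near cubes.* Let $g(\delta)=\psi(AV+BR)-\psi(AV)$. Its gradient satisfies
$$\eta\|\nabla g\|\le C\eta\,|\nabla\psi(AV+BR)-\nabla\psi(AV)|\,|V|+C\eta\,|\nabla\psi(AV+BR)|\,|R| .$$
If $\sigma|R|\le c|V|_\eta$ with $c$ small, admissibility bounds this by $C\eta|R|/|V|_\eta\le C\bar h|R|$. Otherwise, $|V|_\eta\le C\sigma|R|$. The right-hand side is then at most $C(|V|+|R|)\le C|R|$, and also $|R|\le C\sigma|R|^2/|V|_\eta$. In both cases,
$$\eta\sup_{\mathcal D}\|\nabla g\|\le C\bar h\,(1+|R|^2).$$
Lemma 3(b) thus applies to $\eta(g(\delta_1)-g(\delta_2))/\|\delta_1-\delta_2\|$. Since $\psi(AV)$ is deterministic, (13) also holds with $Z(\delta)$ replaced by
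$$\eta\,\frac{Z(\delta_1)-Z(\delta_2)}{\|\delta_1-\delta_2\|},\qquad\delta_1,\delta_2\in\mathcal D .$$

Subdivide $\mathcal D$ dyadically, and link the center of each subcube to the center of its parent. By continuity of $Z$,
$$\sup_{\mathcal D}|Z|\le\sum_{j\ge0}2^{-j-1}\max_{i\le2^{jd}}|Z_{ji}|.$$
Here, $Z_{01}$ is twice the value at the center of $\mathcal D$, and $Z_{ji}$ is $2^{j+1}$ times an increment at level $j\geq1$. Each $Z_{ji}$ satisfies (13). For $0\le\lambda\le cn$, Hölder's inequality gives
$$\mathbb Ee^{\lambda\sup_{\mathcal D}|Z|}\le\prod_{j\ge0}\big(2^{jd+1}e^{C\lambda^2\sigma^2/n}\big)^{2^{-j-1}}\le Ce^{C\lambda^2\sigma^2/n}.$$
Taking $\lambda$ to be a small multiple of $n$, we obtain
$$\mathbb P\Big(\sup_{\mathcal D}|Z|\ge c_1\sigma^2\Big)\le Ce^{-cn\sigma^2}.\tag{14}$$

### End of the proof

Suppose that $\tau\le\tau_0$. By (2), (8) and (12), the error $\hat\theta_N-\theta_o$ cannot lie in a cube with $\sigma\ge C_1\eta$ and $\sup_{\mathcal D}|Z|<c_1\sigma^2$. Now let $s$ be the threshold in (i); we may assume $s\ge C_1+\sqrt d$. The sum of (14) over the lattice cubes with $\sigma\ge(s-\sqrt d)\eta$ is at most $Ce^{-cs^2}$. The far cubes add at most $Cn^de^{-cn}\le Ce^{-cs^2}$. ∎

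## Appendix C. Proof of Theorem 2

In this appendix, constants depend on $\kappa_0$ but not on $\kappa$.

### Condition R3

The constants in this part are also independent of $\Lambda$. Put $S=\log|\sqrt x\,V|$. By Parseval's identity and Lemma 2, $\operatorname{avg}_\nu\mathbb E|\sqrt xV|^2\le C$. The real or the imaginary part of $\sqrt x\,\mathbf e_\zeta$ has norm at least $c$, so $\mathbb P(|\sqrt xV|\le t)\le Ct$. Hence
$$\operatorname{avg}_\nu\mathbb Ee^{|S|/2}\le C\qquad\text{for }1\le x\le\Lambda.\tag{15}$$

Fix a non-zero smooth function $g\ge0$ with compact support in $(0,1)$. For $\nu_0\in[0,2\pi n)$, define
$$\phi(x,\nu)=x\,g\Big(\frac{\log x}{\log\Lambda}\Big)\,g\Big(\frac{\nu-\nu_0}\Lambda\Big).$$
With $\Delta$ the Laplacian, direct computation gives
$$\iint|\Delta\phi|\le C\Lambda,\qquad\iint\phi\,x^{-2}=c\Lambda\log\Lambda .$$

Suppose that $V$ has no zero in the block $[1,\Lambda]\times[\nu_0,\nu_0+\Lambda]$. Then $\Delta S=-1/(2x^2)$ there, so $\iint S\,\Delta\phi=-\frac12\iint\phi\,x^{-2}$. The average of $|S|$ with weight $|\Delta\phi|$ is thus at least $c\log\Lambda$. By Jensen's inequality, the corresponding average of $e^{|S|/2}$ is at least $\Lambda^{c}$.

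By (15), the mean of this last average over $v$ and $\nu_0$ is at most $C$. The expected fraction of zero-free blocks is therefore at most $C\Lambda^{-c}$. With probability at least $1-2C\Lambda^{-c}$, at least half of the blocks contain a zero.

A given cell meets the block only for a set of $\nu_0$ of length at most $\Lambda+2\pi$. On the event above, at least $\pi n/(\Lambda+2\pi)$ cells therefore contain a zero. We choose $\Lambda_0$ such that $2C\Lambda_0^{-c}\le\alpha/2$.

### Conditions R1 and R2

Now fix $\Lambda$. The left-hand side of R1 has expectation at most $Cn$.

On interior cells, $V(\zeta)$ has density at most $C$ by Lemma 2, so $\mathbb E\log^+(\eta/|V|)\le C\eta^2$. On edge cells, this expectation is at most $C$, by the small-ball bound preceding (15). Hence
$$\mathbb E\int\log^+(\eta/|V|)\,d\mu\le C/n.\tag{16}$$

Let $V_1$ and $V_2$ be the values of $V$ at two points of an interior cell, at distance $\rho$. The density bounds in dimensions two and four, with Lemma 2, give
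$$\mathbb P(|V_1|\le s_1,\ |V_2|\le s_2)\le C\min\big(s_1s_2,\ s_1^2s_2^2/\rho^2\big)\le C(s_1s_2)^{3/2}/\rho .$$
Sum over dyadic $s_1,s_2\le1$, and use $\mathbb E|V_i|^{-1}\le C$ on the event that the other value exceeds one. This yields $\mathbb E|V_1V_2|^{-1}\le C/\rho$. Since $1/\rho$ is locally integrable in the plane,
$$\mathbb E\Big(\int_{\mathcal C_k}|V|^{-1}d\mu\Big)^2\le C/n^2 .$$
Each edge cell contributes at most $n(\eta^{-1}/n)^2=1$ to the first quantity in R2. That quantity therefore has bounded expectation.

By Markov's inequality, R1 and R2 hold with probability at least $1-\alpha/2$ for $\kappa$ large enough. ∎

## Appendix D. Proof of Theorem 3

### In-sample prediction of white noise

The key fact is that a causal filter of moderate gain can predict almost all of a given white-noise record.

**Lemma 6.** *Let $v$ be unit Gaussian white noise, and let $N$ be large. With probability at least $0.95$, there is a filter $D$, depending measurably on $(v_0,\dots,v_{N-1})$, such that*
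$$D(0)=1,\qquad\|D\|_\infty\le CN^{1/4},\qquad\sum_{t<N}(Dv)_t^2\le CN/\log N,$$
*where $C$ is an absolute constant.*

**Proof.** Put $\bar n=N/\log N$ and $\lambda=\sqrt N$. Let $T_m$ be the $m\times m$ lower triangular Toeplitz matrix with first column $(v_0,\dots,v_{m-1})'$, and let $\Gamma_m=\lambda I+T_m'T_m$. Deleting the first row and column of $\Gamma_m$ gives $\Gamma_{m-1}$. Hence, with $\det\Gamma_0=1$,
$$\pi_m:=\min_{a_0=1}\big(\|T_ma\|^2+\lambda\|a\|^2\big)=\frac{\det\Gamma_m}{\det\Gamma_{m-1}} .$$
Truncating $a$ shows that $\pi_m$ is non-decreasing in $m$.

*Upper bound on the determinant.* For $0<\rho<1$, let $T^\rho$ have entries $\rho^{i-j}(T_m)_{ij}$. The Cauchy–Binet formula gives
$$\det\Gamma_m=\sum_{|\mathcal I|=|\mathcal J|}\lambda^{m-|\mathcal J|}\big(\det(T_m)_{\mathcal I\mathcal J}\big)^2 .$$
Each minor equals the corresponding minor of $T^\rho$ times $\rho^{-k}$, where $k=\sum_{\mathcal I}i-\sum_{\mathcal J}j$. Passing to the complementary index sets shows that $k\le m(m-|\mathcal J|)$. With Hadamard's inequality, we get
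$$\det\Gamma_m\le\det\big(\lambda\rho^{-2m}I+(T^\rho)'T^\rho\big)\le\Big(\lambda\rho^{-2m}+\sum_{t<m}\rho^{2t}v_t^2\Big)^m .$$
Take $m=2N$ and $\rho^{-2m}=N^{1/4}$. By Jensen's inequality,
$$\mathbb E\log\det\Gamma_{2N}\le2N(\log\bar n+C).\tag{17}$$

*Lower bound on the determinant.* For $1\le m\le N$, choose instead $\rho^{2m}=N^{-2}$. Let $a(z)$ be the minimizer for $\pi_m$, and let $v^m(z)=\sum_{t<m}v_tz^t$. The product $av^m$ has at most $m$ coefficients of index $m$ or higher. Averaging over $|z|=\rho$ and using $a(0)=1$, we obtain
$$\begin{aligned}\exp\operatorname{avg}\log|v^m|^2&\le\operatorname{avg}|av^m|^2\le\|T_ma\|^2+\rho^{2m}m\|a\|^2\sum_{t<m}v_t^2\\&\le\pi_m\Big(1+N^{-1}\sum_{t<m}v_t^2\Big).\end{aligned}$$
At each point of this circle, $v^m$ is a centered Gaussian variable with variance $s^2\ge cm/\log N$. It satisfies $\mathbb E\log^+(s^2/|v^m|^2)\le C$. Consequently,
$$\mathbb E\log^+\frac m{\pi_m\log N}\le C.\tag{18}$$
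Summing over $m\le N$, with $\log N!\ge N\log N-N$, gives $\mathbb E\log\det\Gamma_N\ge N(\log\bar n-C)$.

*Bound on $\pi_N$.* By monotonicity and (17),
$$\mathbb E\log\pi_N\le N^{-1}\,\mathbb E\big[\log\det\Gamma_{2N}-\log\det\Gamma_N\big]\le\log\bar n+C .$$
Together with (18) for $m=N$, this gives $\mathbb E\log^+(\pi_N/\bar n)\le C$. By Markov's inequality, $\pi_N\le C\bar n$ with probability at least $0.95$. The minimizer then satisfies $\|a\|\le CN^{1/4}$.

*Bound on the gain.* We use the standard truncation by an outer function. Let $O$ be outer, with $O(0)>0$ and $|O(z)|=\min(1,\|a\|/|a(z)|)$ on the unit circle. Its coefficients are real. Since $\log^+t\le t^2/2$, we have $\log O(0)\ge-1/2$.

Set $D=Oa/O(0)$. Then $D(0)=1$ and $\|D\|_\infty\le2\|a\|$. Since $O$ is a causal contraction, $\sum_{t<N}(Dv)_t^2\le4\|T_Na\|^2\le4\pi_N$. ∎

### Two indistinguishable experiments

Let $v_0,\dots,v_N$ and $e$ be independent unit Gaussian white noises. For a loop at rest, the data are equivalent to $(\varepsilon_t,u_t)_{t<N}$, where $\varepsilon=F_oy-L_ou$. We define three laws for these variables.

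*The law $\mathbb P_1$.* Use the plant $\theta_1$, with $K=0$ and $r=e$. Then $u_t=e_t$ and $\varepsilon_t=v_t+\delta_Ne_{t-1}$, with $e_{-1}=0$.

*The law $\mathbb P_*$.* Set $\varepsilon_t=v_t$ and $u_t=e_t+\delta_Nv_{t+1}$. This describes the plant $\theta_o$ under non-causal feedback.

Under both laws, the variables $\varepsilon_0$ and $u_{N-1}$ and the pairs $(u_t,\varepsilon_{t+1})$, $t\le N-2$, are independent. Their covariances are close to the identity, and differ between the two laws by $O(\delta_N^2)$. The Kullback–Leibler divergence is thus $O(N\delta_N^4)$, which tends to zero.

*The law $\mathbb P_0$.* Apply Lemma 6 to $v_0,\dots,v_N$. When $D$ exists, set $G=\delta_N(1-D)/z$; otherwise, set $G=0$. The filter $G$ is causal, and $\|G\|_\infty=o(N^{-1/5})$. Use the plant $\theta_o$ with
$$K=-\frac{GF_o}{1+L_oG},\qquad F_r=\frac1{1+L_oG},\qquad r=F_re .$$
For large $N$, these filters satisfy the bounds in the theorem. We have $P=(1+L_oG)/F_o$ and $Q=-G$, so $\varepsilon=v$ and $u=e+Gv$. When $D$ exists, this reads
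$$u_t=e_t+\delta_Nv_{t+1}-\delta_N(Dv)_{t+1}.$$

Given such a $v$, the input has identity covariance under both $\mathbb P_0$ and $\mathbb P_*$. The two means differ in norm by at most $\delta_N(CN/\log N)^{1/2}\le Cc_0$. The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is therefore at most $0.05+Cc_0+o(1)$. This is below $0.1$ for small $c_0$ and large $N$.

We finish with Le Cam's two-point argument. Every estimate is at distance at least $\delta_N/2$ from $\theta_o$ or from $\theta_1$. The two error probabilities thus sum to at least $0.9$, and one of them is at least $0.45$. Removing the event $(v_0,\dots,v_{N-1})\notin\mathcal V$ leaves at least $0.35$. Hence some realization of $v$ outside that event has conditional error probability at least $1/3$. Fixing this realization also fixes $K$ and $F_r$. ∎

## Appendix E. Proof of Theorem 4

With probability at least $1-e^{-n}$, the bound (6) holds for $v$. Then (7) holds as well. By (4), $J(\theta)$ is within $C/n$ of $\int\ell(A_\theta V+B_\theta R)\,d\mu$, and this integral has Lipschitz constant at most $C\sqrt n$. Up to a further error $C/n$, it is therefore enough to consider a net in $\Theta$ of mesh $n^{-3/2}$.

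Fix $\theta$ in the net, and put
$$b=B_\theta R/A_\theta,\qquad h=\min(1,|b|),\qquad X=\log|V+b|-\log|V| .$$
Note that $b$ is deterministic. By (3),
$$J(\theta)-J(\theta_o)\ge\int X\,d\mu-\int\log^+(\eta/|V|)\,d\mu-C/n.\tag{19}$$

Let $\beta=c_2/\log n$, with $c_2$ small. We claim that, for some constant $c_3>0$, every point of an interior cell satisfies
$$\log\mathbb Ee^{-\beta X}\le-c_3\beta h^2+C/n.\tag{20}$$
At such a point, $V$ is a planar Gaussian vector whose covariance $\Omega$ lies between $cI$ and $CI$.

*Large $b$.* The Cauchy–Schwarz inequality gives $\mathbb Ee^{-X/2}\le C|b|^{-1/2}$. This is at most $e^{-1}$ once $|b|$ exceeds a constant $C_3$. Then (20) follows from Jensen's inequality.

*Bounded $b$.* For $|b|\le C_3$, we use the identity $\log|w|=\frac12\int_0^\infty(e^{-t}-e^{-t|w|^2})\,dt/t$. Viewing $b$ as a vector in $\mathbb R^2$, we get
$$\mathbb EX=\frac12\int_0^\infty\frac{1-\exp\big(-t\,b'(I+2t\Omega)^{-1}b\big)}{\sqrt{\det(I+2t\Omega)}}\,\frac{dt}t\ge ch^2 .$$
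Also, $|X|\le\log(1+|b|/m)$, where $m=\min(|V|,|V+b|)$ satisfies $\mathbb P(m\le t)\le Ct^2$. Integrating this bound gives
$$\mathbb E\big[X^2e^{|X|/2}\big]\le C|b|^2\log(e+1/|b|)\le C(h^2\log n+1/n).$$
Taylor's formula now yields (20) for $c_2$ small.

On edge cells, $\mathbb P(|V+b|\le t)\le Ct$, so $\mathbb Ee^{-\beta X}\le C$. Apply Lemma 3(a) at the points $\zeta_0+2\pi ik$, and then Jensen's inequality with $\zeta_0$ uniform in $\mathcal C_0$. This gives
$$\mathbb E\exp\Big(-\frac{\beta n}p\int(X-c_3h^2)\,d\mu\Big)\le C .$$
The net has at most $Cn^{3d/2}$ points. With probability at least $1-C/n$, all of them satisfy
$$\int X\,d\mu\ge c_3\int h^2d\mu-C\frac{\log^2n}n .$$

Lemma 5, the bound $|A_\theta|\le C$ and the assumption on $R$ give $\int h^2d\mu\ge c\|\delta\|^2$. By (16), the second integral in (19) is at most $\log^2n/n$, except with probability $C/\log^2n$. On the intersection of these events,
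$$J(\theta)-J(\theta_o)\ge c\|\theta-\theta_o\|^2-C\frac{\log^2n}n\qquad\text{for all }\theta\in\Theta .$$
Together with (2) and $n=n_N$, this proves the theorem. ∎
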